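# The Ising Model on the Ring: Exact Run Time Asymptotics for RLS and the (1+λ) EA with Polynomial λ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Wegener proved that RLS and the (1+1) EA optimize the Ising model on a ring of $n$ vertices within about $0.103n^3$ and $0.177n^3$ expected steps, and that $n/\log n$ offspring lead to $O(n^2\log n)$ generations. Their lower bounds assume a start with two long blocks. We determine the expected run time up to a factor $1+o(1)$, both for a uniformly random start and for a worst-case start. The results hold for every polynomially bounded number $\lambda$ of offspring, for one-bit flips and for standard bit mutation with rate $c/n$ ($c$ constant), where selection ignores copies of the parent. The expected number of generations is $\Theta(n^2+n^3/\lambda)$. From a random start, RLS takes about $0.051n^3$ steps and the (1+1) EA about $0.088n^3$ steps that flip a bit. We also obtain the limit distribution for a random start. It is the maximum of a sequence of independent exponential variables if $\lambda=o(n)$, and their sum if $\lambda/n\to\infty$.

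**Keywords:** Ising model, offspring populations, expected optimization time, limit distribution, voter model

## 1 Introduction

To measure what recombination contributes to a genetic algorithm (GA), one has to know what an evolutionary algorithm (EA) achieves by mutation alone. Since the work of Naudts and Naudts [9], the Ising model has been a standard test case for this question. On the ring $V=\mathbb Z_n$, a search point is a vector $x\in\{-1,1\}^V$. An edge $\{v,v+1\}$ is a *border* if $x_v\ne x_{v+1}$, and the borders cut the ring into *blocks*. The number $b(x)$ of borders is to be minimized. For even $n$, this is equivalent to 2-coloring a cycle.

Fischer and Wegener [4,5] bounded the expected run time of randomized local search (RLS) by $(0.103+o(1))n^3$ and that of the (1+1) EA by $(0.177+o(1))n^3$. For $\lambda=\lfloor n/\log n\rfloor$ offspring, they obtained $O(n^2\log n)$ generations and $O(n^3)$ evaluations. They proved cubic lower bounds for $\lambda=1$ and a start with two blocks of linear length. Later accounts [13,6] report the same cubic bounds, and we know of no matching lower bound for the EAs from a random start.

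Two lines of research outside evolutionary computation are closely related. First, the accepted steps of RLS form the discordant pull voting process. Cooper, Dyer, Frieze, and Rivera [1] bounded its expected length on the ring by $O(n^2)$, and Pongrácz [10] found the asymptotic worst case $n^2/4$. The case of RLS with $\lambda=1$ in our worst-case result follows from his work. These papers treat neither multi-bit mutation nor competing offspring.

Second, much is known about the voter model, whose borders are annihilating random walks. Cox [2] proved limit theorems for its consensus time. The walks are exactly solvable by the method of Felderhof [3] and Lushnikov [8]; see also Schütz [12]. Recent work treats their correlations on the ring [11] and the last reaction time of their Brownian analogue [14]. We claim no novelty for facts about this model. The algorithms, however, are not voter models. They remove short blocks at other rates, and the EA can trade a short block for a new one anywhere on the ring.

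Let $p$ be the probability that a mutation flips exactly one bit, and let $\alpha=4p\lambda/n$. Under condition (1) below, which covers the algorithms named in the abstract, we prove that the expected number of generations from a random start is
$$(z(\alpha)+o(1))\cdot\frac{n^2}{1-e^{-\alpha}} .$$
Here $z$ is an explicit function that increases from $0.205\ldots$ to $1/4$. For a worst-case start, $z(\alpha)$ is replaced by $1/4$. In particular, $\lambda=n$ gives $\Theta(n^2)$ generations and $\Theta(n^3)$ evaluations, which saves the logarithmic factor in [4].

Section 2 analyzes a single generation, and Section 3 bounds the number of generations that change the search point. In Section 4, we compare the algorithms with the voter model and settle the worst case. Section 5 treats the random start and the limit distribution. Section 6 relates the results to the earlier bounds and to GAs.

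## 2 One Generation of the (1+λ) EA

For a *mask* $S\subseteq V$, let $x^S$ be $x$ with the spins in $S$ flipped, and let $x^v=x^{\{v\}}$. Mutation chooses each mask $S$ with a probability $q_{|S|}$ that depends only on its size. A generation draws $\lambda$ masks independently. Among the offspring with nonempty masks, it picks a fittest one uniformly at random. This offspring replaces the parent unless it is worse. This is the selection rule of [4].

Let $x_0,x_1,\dots$ be the search points of a run, and let $T$ be the first $t$ with $b(x_t)=0$. Throughout the paper, we assume that for some integer constant $\kappa$,
$$p:=nq_1\ge 1/\kappa,\qquad q_{j+1}\le(\kappa/n)\,q_j\quad(j\ge1),\qquad \lambda\le n^\kappa. \tag{1}$$
One-bit flips satisfy the first two conditions with $p=1$. Standard bit mutation with rate $c/n$ satisfies them with $p\to ce^{-c}$, or with $p\to c/(e^c-1)$ if empty masks are redrawn. Constants in $O$-terms may depend on $\kappa$, and $n$ is large. A block can always be shortened with positive probability, so $E[T]<\infty$.

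By (1), every nonempty set $F$ of bounded size satisfies
$$\sum_{S\supseteq F}|S|^2q_{|S|}=O(q_1n^{1-|F|}). \tag{2}$$
Put $R=2\kappa+12$. By (2) and a union bound, the probability that some mask of a given generation contains $R$ consecutive vertices is $O(n^{-6})$. The same bound holds for the event that some mask has at least $R$ elements in a fixed set of size $O(\sqrt n)$.

Fix a parent $x$ with $b=b(x)>0$. The *gain* of a mask is $g(S)=(b(x)-b(x^S))/2$. The *components* of a mask $S\ne V$ are its maximal arcs. An arc has gain $1$, $0$, or $-1$ if two, one, or none of its boundary edges are borders. The gain of $S$ is the sum of the gains of its components.

Let $M^*$ be the accepted mask, with $M^*=\emptyset$ if the parent is kept. The chance that a given offspring with nonempty mask wins depends only on its gain, and it is monotone in the gain. Hence,
$$\Pr(M^*=S)=q_{|S|}\,w(g(S))\qquad(S\neq\emptyset),$$
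where $w$ depends on $x$, is nondecreasing, and vanishes for negative arguments. In particular,
$$\Pr(M^*=S)\le(\kappa/n)^{|S\setminus P|}\Pr(M^*=P)\quad\text{if }\emptyset\ne P\subseteq S\text{ and }g(P)\ge g(S). \tag{3}$$

A generation with $M^*\neq\emptyset$ is a *move*. We write
$$\rho=\Pr(M^*\ne\emptyset),\qquad\gamma=E[g(M^*)],\qquad a=q_1w(0),\qquad a_2=q_2w(0)\le\kappa a/n .$$
Let $\beta_v$ be the number of borders incident with $v$, and let $V_1=\{v:\beta_v=1\}$. If $n_j$ is the number of blocks of length $j$, then $|V_1|=2b-2n_1$. At least $b$ one-bit flips have nonnegative gain, and flipping a block has gain 1. Therefore,
$$\rho\ge ab,\qquad\rho\ge bq_1\ge b/(\kappa n),\qquad an_1+a_2n_2\le\gamma. \tag{4}$$
Errors of order $\gamma$ are cheap, since over a whole run from a given start,
$$E\sum_{t<T}\gamma(x_t)=b(x_0)/2. \tag{5}$$

A mask $S\notin\{\emptyset,V\}$ is *plain* if all its components have gain 0. All other nonempty masks with nonnegative gain are *special*.

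**Lemma 1.** $E[\,|M^*|;\ M^*\text{ special}\,]=O(\gamma+\rho/n^2)$.

*Proof.* For a special mask $S\ne V$, let $P$ be the union of its components of gain 1. Then $P\ne\emptyset$ and $g(P)\ge g(S)$. By (3), the masks with a given $P$ contribute at most
$$\Pr(M^*=P)\sum_{D\subseteq V}(|P|+|D|)(\kappa/n)^{|D|}=O(|P|\Pr(M^*=P)).$$
The set $P$ has $g(P)$ components. So $|P|\le Rg(P)$ unless $P$ contains $R$ consecutive vertices. The sets with $|P|\le Rg(P)$ contribute $O(\gamma)$. The other sets and the mask $V$ contribute $O(n\cdot n^{-6})$, which is $O(\rho/n^2)$ by (4). □

**Lemma 2.** *We have $E[\,|M^*|^2;\ M^*\text{ plain},\ |M^*|\ge2\,]=O(ab^2/n)$. Moreover, there is a number $a_1=a(1+O(b/n))$ with $a\le a_1\le e^\kappa a$ such that, for all $d\in[-1,1]^V$,*
$$E\sum_{v\in M^*}d_v=a_1\sum_v\beta_vd_v+a_2\sum_{\{v,v+1\}\text{ border}}(d_{v-1}+d_{v+2})+O(\gamma+\rho b/n^2).$$

*Proof.* Give each mask $S$ the weight $w(0)q_{|S|}$. For plain masks, this equals $\Pr(M^*=S)$. Call a vertex *close* if it is within distance 2 of an endpoint of a border. There are at most $6b$ close vertices. Every component of a plain mask ends at a border, so a plain mask of size at least 2 contains two close vertices. Now (2) gives the first claim.

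For the second claim, Lemma 1 disposes of the special masks. There are $O(b^2)$ triples of close vertices that contain an adjacent pair. By (2), the masks containing such a triple can be added to or removed from the weighted sum at a cost of $O(ab^2/n^2)=O(\rho b/n^2)$. Up to such masks, the plain masks are obtained as follows:

- take all nonempty subsets of $V_1$,
- remove the adjacent pairs in $V_1$,
- add the arcs of length 2 and gain 0.

Let $a_1$ be the total weight of the subsets of $V_1$ that contain a given vertex of $V_1$, with $a_1=a$ if $V_1=\emptyset$. Then $a\le a_1\le a(1+\kappa/n)^{|V_1|}$, which gives the stated bounds. The first class contributes $a_1\sum_v\beta_vd_v+O(an_1)$.

With $O(n_1+n_2)$ exceptions, the second class consists of the borders $\{v,v+1\}$, and the third class consists of the arcs $\{v-1,v\}$ and $\{v+1,v+2\}$ next to these borders. Each of these masks has weight $a_2$. By (4), all exceptions together cost $O(\gamma)$. □

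We define $\alpha=4p\lambda/n$ and $r(b)=1-e^{-\alpha b/2}$.

**Lemma 3.** *We have $\rho=O(ab+\gamma)$. Both $2ab$ and $r(b)$ equal $\rho+O(\gamma+\rho b/n)$.*

*Proof.* Lemmas 1 and 2 give $\rho=a|V_1|+O(ab^2/n+\gamma+\rho/n^2)$. By (4), $a|V_1|=2ab+O(\gamma)$ and $ab\le\rho$. This proves the claims that do not involve $r(b)$.

Let $\rho_1$ and $\gamma_1$ be the values of $\rho$ and $\gamma$ for a single offspring. In that case $a=q_1$, so $2bq_1=\rho_1+O(\gamma_1+\rho_1b/n)$. The selected offspring gains at least as much as the first acceptable one, which implies $\gamma\ge\rho\gamma_1/\rho_1$.

The function $\varphi(y)=1-e^{-\lambda y}$ is concave with $\varphi(0)=0$. Since $\rho=1-(1-\rho_1)^\lambda$ and $y\le-\ln(1-y)\le y/(1-y)$, we have $(1-\rho_1)\rho\le\varphi(\rho_1)\le\rho$. Every acceptable nonempty mask contains an endpoint of a border, so $\rho_1=O(b/n)$ by (2). Thus $\varphi(\rho_1)=\rho+O(\rho b/n)$. Finally, $r(b)=\varphi(2bq_1)$, and concavity yields
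$$|r(b)-\varphi(\rho_1)|\le\varphi(\rho_1)\,|2bq_1-\rho_1|/\rho_1=O(\gamma+\rho b/n).\qquad\square$$

## 3 The Expected Number of Moves

While there are many borders, multi-bit mutations are not a small perturbation. We control them with a convex potential.

**Lemma 4.** *Let $\sqrt n\le K\le n$. For every start, the expected number of moves from points with $b\ge K$ is $O(n^2/K)$.*

*Proof.* Let $\ell=\lceil2e^\kappa n/K\rceil$. For $x\in\mathbb R^V$, put $X_i=x_{i+1}+\dots+x_{i+\ell}$ and $Q(x)=\ell^{-1}\sum_iX_i^2$. Let $Q(\cdot,\cdot)$ be the associated bilinear form, and let $e_v$ be a unit vector. Then $Q(e_v)=1$. Search points satisfy $0\le Q(x)\le n\ell$ and $|Q(x,e_v)|\le\ell$. Since $Q$ is positive semidefinite,
$$Q(x^S)-Q(x)\ge-4\sum_{v\in S}x_vQ(x,e_v)+4\cdot\mathbf 1_{|S|=1}.$$
The identity $x_{v-1}-2x_v+x_{v+1}=-2\beta_vx_v$ and summation by parts give
$$-4\sum_v\beta_vx_vQ(x,e_v)=-\frac2\ell\sum_i(X_{i+1}-X_i)^2\ge-\frac{8n}\ell .$$
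We apply Lemma 2 with $d_v=-x_vQ(x,e_v)/\ell$ and use $a_2b=O(\rho/n)$. The result is
$$E[Q(x^{M^*})]-Q(x)\ge8ab-8e^\kappa an/\ell-O(\ell\gamma+\ell\rho/n).$$
For $b\ge K$, the first two terms add up to at least $4ab$. By Lemma 3 and $\ell=o(n)$, the right-hand side is at least $c\rho-O(\ell\gamma)$ for a constant $c>0$. Summing over the generations with $b\ge K$ and using (5), we get $c\,E\sum\rho(x_t)=O(n\ell)$. □

For a real function $U$ on search points, define
$$LU(x)=\sum_v\beta_v(x)\,(U(x^v)-U(x)).$$
We call $U$ *smooth* if, uniformly in $x$ and in $u\ne v$,
$$U(x^v)-U(x)=O(n),\qquad LU(x)=O(b(x)),$$
$$U(x^{\{u,v\}})-U(x^u)-U(x^v)+U(x)=O(\log n).$$
Writing $d_v=U(x^v)-U(x)$ and flipping the bits of $S$ one by one, we then have
$$U(x^S)-U(x)=\sum_{v\in S}d_v+O(|S|(|S|-1)\log n). \tag{6}$$

**Lemma 5.** *If $U$ is smooth and $b=b(x)>0$, then*
$$E[U(x^{M^*})]-U(x)=\frac{r(b)}{2b}\,LU(x)+O\Big(n\gamma+\frac{\rho b\log n}n\Big).$$

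*Proof.* We replace $U(x^S)-U(x)$ by $\sum_{v\in S}d_v$. For special masks, the difference is $O(n|S|)$ and Lemma 1 applies. For plain masks, we use (6) and the first part of Lemma 2. By the second part of Lemma 2, the left-hand side equals, up to the permitted error,
$$a_1LU(x)+a_2\sum_{\{v,v+1\}\text{ border}}(d_{v-1}+d_{v+2}).$$
Since $LU=O(b)$, Lemmas 2 and 3 allow us to replace $a_1$ by $r(b)/(2b)$.

It remains to bound the second term. Borders with an endpoint outside $V_1$ contribute $O(a_2n_1n)=O(n\gamma)$. For any other border $\{v,v+1\}$, flipping $v$ raises $\beta_{v-1}$ by 1, lowers $\beta_{v+1}$ by 1, and leaves the other $\beta_u$ unchanged. It also reverses the sign of $d_v$ and changes every other $d_u$ by $O(\log n)$. Hence,
$$LU(x^v)-LU(x)=d_{v-1}-2d_v-d_{v+1}+O(b\log n).$$
The left-hand side is $O(b)$. Adding the mirror image of this equation, obtained by flipping $v+1$, gives
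$$d_{v-1}+d_{v+2}=3(d_v+d_{v+1})+O(b\log n).$$
The sum of $d_v+d_{v+1}$ over all borders is $LU(x)=O(b)$. So the second term is $O(a_2b^2\log n+n\gamma)$, and $a_2b=O(\rho/n)$. □

Let $m=m(x)$ be the number of positive spins. Each border has one endpoint of each sign, so
$$L\big(m(n-m)\big)=-2b. \tag{7}$$
This classical identity also underlies the study of discordant voting in [1,10].

**Lemma 6.** *For every start, $E\sum_{t<T}\rho(x_t)b(x_t)=O(n^{5/2})$.*

*Proof.* By Lemma 4, the generations with $b\ge\sqrt n$ contribute $O(n\cdot n^{3/2})$. The function $m(n-m)$ is smooth. For $b<\sqrt n$, its expected change is at most $-\rho/2+O(n\gamma)$ by (7) and Lemmas 3 and 5. By (5), the expected number of moves with $b<\sqrt n$ is therefore $O(n^2)$. □

## 4 The Expected Run Time from a Worst-Case Start

The operator $L$ generates the *voter model* $(y_t)_{t\ge0}$, in which every vertex copies the spin of each of its neighbors at rate 1. We put
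$$t_n=\frac{n^2}{1-e^{-\alpha}},\qquad c_\alpha(0)=0,\qquad c_\alpha(j)=\frac{j}{1+e^{-\alpha}+\dots+e^{-(j-1)\alpha}}\quad(j\ge1).$$
The sequence $c_\alpha(j)$ is nondecreasing, and $c_\alpha(j)/j$ is nonincreasing and at most 1. Hence, $c_\alpha$ is 1-Lipschitz. For the voter model started at $x$, let
$$H(x)=4\int_0^\infty c_\alpha(b(y_t)/2)\,dt .$$
We will show that $T/t_n$ behaves like $H/n^2$.

To handle expectations and Laplace transforms together, fix a constant $s\ge0$. Put $\phi_0(y)=y$, and $\phi_s(y)=(1-e^{-sy})/s$ if $s>0$. For $y<0$, we set $\phi_s(y)=y$ instead. Then $0\le\phi_s'\le1$, and $\phi_s'$ is $s$-Lipschitz. Let
$$U_s(x)=n^2E[\phi_s(H(x)/n^2)].$$
Conditioning on the first flip shows that
$$LU_s=-4c_\alpha(b/2)\,(1-sU_s/n^2). \tag{8}$$

**Lemma 7.** *The function $U_s$ is smooth.*

*Proof.* Equation (8) gives $|LU_s|\le2b$. For the other two conditions, we use the standard graphical coupling [7], in which all starts share the same copying events.

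Let $F_v(t)$ be the set of vertices whose spin at time $t$ descends from vertex $v$ at time 0. This set is an arc until the time $\zeta_v$ when it becomes $\emptyset$ or $V$. Its size is a simple random walk with rate 2 in each direction, started at 1. We use three standard facts about this walk:

- $E[\zeta_v]=(n-1)/4$,
- $\Pr(\zeta_v>t)=O(t^{-1/2})$,
- the expected remaining time from any state is at most $n^2/16$.

Flipping $v$ at time 0 flips exactly $F_v(t)$ at time $t$. This changes $b/2$ by at most 1 before $\zeta_v$, and not at all afterwards. With $\zeta=\min(\zeta_u,\zeta_v)$, we obtain
$$|H(x^v)-H(x)|\le4\zeta_v,\qquad|H(x^{\{u,v\}})-H(x^u)-H(x^v)+H(x)|\le8\zeta .$$
So the first differences of $U_s$ are at most $n$ in absolute value. Its second differences are at most $8E[\zeta]+16sE[\zeta_u\zeta_v]/n^2$.

The product $|F_u||F_v|$ starts at 1 and has drift $-2$ for each edge joining the two arcs. Thus the arcs are adjacent for an expected time of at most $1/2$. Once they are adjacent, they remain so until time $\zeta$. Before that, their sizes are driven by disjoint edges and move independently. Therefore,
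$$E[\zeta]\le\frac12+\int_0^{n^2}\Pr(\zeta_v>t)^2\,dt+\Pr(\zeta_v>n^2)\,E[\zeta_v]=O(\log n).$$
Finally, $\zeta_u\zeta_v=\int_0^\zeta((\zeta_u-t)+(\zeta_v-t))\,dt$. The Markov property gives $E[\zeta_u\zeta_v]\le(n^2/8)E[\zeta]$. □

**Theorem 1.** *Assume (1) and fix $s\ge0$. Uniformly in the start $x$,*
$$E[\phi_s(T/t_n)]=U_s(x)/n^2+O\big(b(x)/n+n^{-1/2}\log n\big).$$

*Proof.* Let $u=U_s/n^2$ and $\delta=1/(1+s/t_n)$. We have $4c_\alpha(b/2)\,r(b)/(2b)=1-e^{-\alpha}$. So Lemma 5 and (8) give, for $t<T$,
$$E[u(x_{t+1})\mid x_t]=\frac{u(x_t)}\delta-\frac1{t_n}+O\Big(\frac\gamma n+\frac{\rho b\log n}{n^3}\Big).$$
Multiply by $\delta^{t+1}\le1$ and sum over $t<T$. Since $u(x_T)=0$, equation (5) and Lemma 6 yield
$$u(x)=E\sum_{t=1}^T\frac{\delta^t}{t_n}+O\big(b(x)/n+n^{-1/2}\log n\big).$$
For $s=0$, the sum is $T/t_n$. For $s>0$, it is $(1-\delta^T)/s$. As $t_n\ge n^2$, we have $\delta^T=\exp(-(1+O(n^{-2}))sT/t_n)=e^{-sT/t_n}+O(n^{-2})$. □

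The error term is useful only when $b(x)/n$ is small. For a constant $\varepsilon\in(0,1)$, let $\tau$ be the first $t$ with $b(x_t)\le\varepsilon n$. Before time $\tau$, we have $\rho\ge\varepsilon/\kappa$ by (4). Hence, Lemma 4 shows that for every start,
$$E[\tau]=O(n/\varepsilon^2)=o(t_n). \tag{9}$$

**Theorem 2.** *Assume (1). The maximum of $E[T]$ over all starts is $(1/4+o(1))\,t_n$. For a start with two blocks of lengths $m$ and $n-m$, we have $E[T]=(m(n-m)/n^2+o(1))\,t_n$.*

*Proof.* By (7), $U_0(x)\le E\int_0^\infty2b(y_t)\,dt=m(n-m)$, with equality if $b(x)=2$. Theorem 1 gives the second claim, and with it the lower bound in the first claim. For an arbitrary start, we apply Theorem 1 at time $\tau$ and use (9). This gives $E[T]\le(1/4+O(\varepsilon)+o(1))t_n$ for every $\varepsilon$. □

## 5 The Run Time from a Random Start

From now on, $x_0$ is uniformly distributed. We first determine the law of $H(x_0)$. The next lemma is a probabilistic form of the known free-fermion solution [3,8,12]. We include a proof because we need the law of the whole process $b(y_t)$.

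**Lemma 8.** *For $1\le k\le n/2$, let $\theta_k=(2k-1)\pi/n$. Consider independent items, where item $k$ is initially alive with probability $\cos^2(\theta_k/2)$ and dies at rate $\mu_k=8\sin^2(\theta_k/2)$. If $y_0$ is uniform, the process $(b(y_t)/2)_{t\ge0}$ has the same law as the number of living items.*

*Proof.* Number the edges $1,\dots,n$. In the exterior algebra of $\mathbb C^n$, represent the border set $\{j_1<\dots<j_{2h}\}$ by $e_{j_1}\wedge\dots\wedge e_{j_{2h}}$, and represent measures by linear combinations. Let $\partial_j$ be the antiderivation with $\partial_je_l=\mathbf 1_{j=l}$ for $1\le j,l\le n$. Set $e_{j+n}=-e_j$ and $\partial_{n+1}=-\partial_1$.

Each border jumps at rate 1 in each direction, and two borders that meet disappear. Measures therefore evolve under the operator $D+2A$. Here $D$ is the derivation with $De_j=e_{j-1}-2e_j+e_{j+1}$, and $A=\sum_{j=1}^n\partial_{j+1}\partial_j$. The sign in $e_{n+1}=-e_1$ compensates for moving a factor past an odd number of others.

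The vectors $f_\theta=n^{-1/2}\sum_{j=1}^ne^{\mathrm ij\theta}e_j$ with $e^{\mathrm in\theta}=-1$ form a basis of $\mathbb C^n$. They satisfy
$$Df_\theta=-4\sin^2(\theta/2)f_\theta,\qquad A(f_\theta\wedge f_{\theta'})=(e^{\mathrm i\theta'}-e^{\mathrm i\theta})\,\mathbf 1_{\theta+\theta'\in2\pi\mathbb Z}.$$
Put $\omega_k=\mathrm i\tan(\theta_k/2)\,f_{\theta_k}\wedge f_{-\theta_k}$. For a set $B$ of items, put $\omega_B=\bigwedge_{k\in B}\omega_k$. The operator $A$ acts by contracting pairs of factors, so
$$(D+2A)\,\omega_B=\sum_{k\in B}\mu_k(\omega_{B\setminus\{k\}}-\omega_B).$$
This is the forward equation of the items. The complex measure $\omega_B$ is supported on sets of $2|B|$ borders. Its total mass is 1, because the evolution preserves mass and takes $\omega_B$ to $\omega_\emptyset=1$ in the limit.

The initial border set is uniform among the sets of even size. The Pfaffian with all entries 1 above the diagonal equals 1, so this measure is proportional to $\exp(\Omega)$, where $\Omega=\sum_{j<l}e_j\wedge e_l$. Using $\sum_{d=1}^{n-1}e^{\mathrm id\theta}=\mathrm i\cot(\theta/2)$, we get
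$$\Omega=\frac12\sum_{j=1}^n\sum_{d=1}^{n-1}e_j\wedge e_{j+d}=\sum_k\cot^2(\theta_k/2)\,\omega_k .$$
After normalization, the initial measure is $\bigwedge_k(\sin^2(\theta_k/2)+\cos^2(\theta_k/2)\,\omega_k)$.

Thus the linear map given by $B\mapsto\omega_B$ respects the initial law, the evolution, the total mass, and the restriction to a given count. All finite-dimensional distributions of the two counts agree. □

Let $Y_1,Y_2,\dots$ be independent exponential variables with $E[Y_k]=2/(\pi^2(2k-1)^2)$. For $\alpha\in[0,\infty]$, define
$$Z_\alpha=\int_0^\infty c_\alpha\big(|\{k:Y_k>t\}|\big)\,dt,\qquad z(\alpha)=E[Z_\alpha].$$
Then $Z_0=\max_kY_k$, $Z_\infty=\sum_kY_k$, and $z(\infty)=1/4$. Both $Z_\alpha$ and $z(\alpha)$ are nondecreasing in $\alpha$, and they are continuous by dominated convergence.

Let $\xi_k$ indicate that item $k$ is initially alive. The lifetimes in Lemma 8, multiplied by $4/n^2$, can be realized as
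$$Y_k'=\xi_kY_k\,\frac{(\theta_k/2)^2}{\sin^2(\theta_k/2)}\le\frac{\pi^2}4Y_k,$$
with $Y'_k=0$ for $k>n/2$. Since $c_\alpha$ is 1-Lipschitz, this coupling and dominated convergence give
$$E\,|H(x_0)/n^2-Z_\alpha|\le\sum_kE|Y'_k-Y_k|=o(1), \tag{10}$$
uniformly in $\alpha$.

It remains to understand the first $\tau$ generations. They take negligible time, but they flip linearly many bits, and Theorem 1 says nothing about them. We have to exclude that they favor one spin over a long stretch of the ring. The idea is that some short windows are never touched, and that the arc between two suitable windows can be flipped without any effect on selection. In the next two lemmas, $\varepsilon$ is fixed and constants may depend on it.

**Lemma 9.** *Let $I$ be an arc with $n^{3/4}/2\le|I|\le2n^{3/4}$. There is a coupling of two copies $X,X'$ of $x_\tau$ such that, with probability $1-o(1)$, the Hamming distance between $X'$ and $X^I$ is $O(\sqrt n)$. The bounds are uniform in $I$.*

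*Proof.* Let $N=\lfloor\sqrt n\rfloor$. Divide the first $2RN$ vertices of $I$ into windows $G_1,\dots,G_N$ of $2R$ consecutive vertices. Divide the last $2RN$ vertices into $G'_1,\dots,G'_N$ in the same way. Let $W$ be the union of all windows.

Pair $i$ is *active* if, in $x_0$, exactly one of the edges inside $G_i$ or inside $G'_i$ is a border, and this border is the middle edge of its window. The pairs are active independently, each with probability $2^{3-4R}$. An active pair is *intact* as long as no accepted mask has met $G_i\cup G'_i$. A run is *good* if every mask drawn in the first $\tau$ generations has fewer than $R$ elements in $W$. By (9) and the remark after (2), the run is good with probability $1-o(1)$.

*Step 1: With probability $1-o(1)$, some pair is intact at time $\tau$.* Consider an intact pair at a time $t<\tau$. A component of gain 1 that meets one half of one of its windows contains all $R$ vertices of that half. So if $|M^*\cap W|<R$, the pair can only be hit by a component $C$ with $g(C)\le0$.

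Deleting such a component does not lower the gain. We apply (3) to the masks $S\ne C$ and bound the mask $S=C$ directly. This gives
$$\Pr(C\text{ is a component of }M^*)\le(\kappa/n)^{|C|}+a(\kappa/n)^{|C|-1}.$$
Here $a\le1/(\varepsilon n)$ by (4), and at most $4Rj$ arcs of length $j$ meet the pair. Hence, the probability that the pair is hit while $|M^*\cap W|<R$ is $O(1/n)$.

Let $\nu_t$ be the number of intact pairs, and let $\Phi_t=\sum_{j=1}^{\nu_t}1/j$. Losing $h$ pairs, $1\le h<R$, lowers $\Phi_t$ by at most $h/(\nu_t-h+1)\le Rh/\nu_t$. Masks with at least $R$ elements in $W$ cause an expected loss of $O(n^{-6}\log n)$. So the expected loss per generation is $O(1/n)$, and (9) gives $E[\Phi_0-\Phi_\tau]=O(1)$. With probability $1-o(1)$, we have $\Phi_0\ge(\ln n)/3$. Markov's inequality yields $\Pr(\nu_\tau=0)=o(1)$.

*Step 2: An involution on masks.* Fix $i$, and let $J_i\subseteq I$ be the arc between the middle edges of $G_i$ and $G'_i$. Suppose that the pair is intact at the search point $x$. Flipping $J_i$ moves the border from one middle edge to the other and changes no other border.

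Label the vertices of $G_i$ in order by $v_{-R},\dots,v_{-1},v_1,\dots,v_R$. Label those of $G'_i$ in the same way by $v'_h$. For a mask $S$, let $j\ge1$ be the least index such that $S$ contains none of the four vertices $v_{\pm j},v'_{\pm j}$. Obtain $\psi_i(S)$ by exchanging the memberships of $v_h$ and $v'_h$ for all $0<|h|<j$. If there is no such $j$, put $\psi_i(S)=S$.

The exchange does not change $j$, so $\psi_i$ is an involution. It preserves $|S|$ and $|S\cap W|$, and it fixes every mask that misses both windows.

If $|S\cap W|<R$, then $j$ exists, and the gain of $S$ at $x$ equals the gain of $\psi_i(S)$ at $x^{J_i}$. Indeed, the paths from $v_{-j}$ to $v_j$ and from $v'_{-j}$ to $v'_j$ exchange both their border patterns and their mask patterns. Their endpoints are not flipped, and the contribution of every other edge is unchanged.

*Step 3: An involution on runs.* A run is determined by $x_0$, the masks, and the random choices used to break ties. Let $\Psi_i$ replace $x_0$ by $x_0^{J_i}$ and every mask $S$ by $\psi_i(S)$, keeping the tie-breaking choices. This is a measure-preserving involution.

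Let $\mathcal E_i$ be the event that the run is good and that $i$ is the least index of a pair intact at time $\tau$. On $\mathcal E_i$, the transformed run is at $x_t^{J_i}$ for all $t\le\tau$. This follows by induction. By Step 2, corresponding offspring have equal gains and equal mask sizes. So the same offspring, if any, is accepted, and its mask is fixed by $\psi_i$.

Consequently, both runs have the same $\tau$ and the same intact pairs, and both are good. Thus $\Psi_i(\mathcal E_i)=\mathcal E_i$. The events $\mathcal E_i$ are disjoint, so the map $\Psi$ that equals $\Psi_i$ on $\mathcal E_i$ and the identity elsewhere preserves the measure.

Take $X=x_\tau$ and $X'=x_\tau\circ\Psi$. On $\mathcal E_i$, we have $X'=X^{J_i}$ and $|I\setminus J_i|\le|W|=O(\sqrt n)$. By Step 1, one of the events $\mathcal E_i$ occurs with probability $1-o(1)$. □

**Lemma 10.** *If $U$ is smooth, then $E[U(x_\tau)]=E[U(x_0)]+o(n^2)$.*

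*Proof.* We use a replacement argument in the style of Lindeberg. Partition the ring into $h=\lfloor n^{1/4}\rfloor$ arcs $I_1,\dots,I_h$ of almost equal length. Define
$$U^{(0)}=U,\qquad U^{(j)}(x)=\tfrac12\big(U^{(j-1)}(x)+U^{(j-1)}(x^{I_j})\big).$$
The function $F=U^{(j)}-U^{(j-1)}$ satisfies $F(x^{I_j})=-F(x)$ and $|F|=O(n|I_j|)$. One flip changes it by $O(n)$. With the coupling of Lemma 9 for $I_j$,
$$2E[F(x_\tau)]=E[F(X')-F(X^{I_j})]=O(n^{3/2})+o(n|I_j|)=o(n|I_j|).$$
Summing over $j$ gives $E[U(x_\tau)]=E[U^{(h)}(x_\tau)]+o(n^2)$.

For any $x$, the value $U^{(h)}(x)$ is the expectation of $U$ after each arc of $x$ has been multiplied by an independent random sign. Replace the arcs, one at a time, by uniformly random spins. With the spins outside $I_j$ fixed, (6) shows that $U$ is within $O(|I_j|^2\log n)$ of an affine function of the spins in $I_j$. These spins have mean zero both before and after the replacement. Hence, $U^{(h)}(x)=E[U(x_0)]+O(n^{7/4}\log n)$. □

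We can now prove the main result.

**Theorem 3.** *Assume (1), and let the start be uniformly random. With $\alpha=4p\lambda/n$,*
$$E[T]=(z(\alpha)+o(1))\cdot\frac{n^2}{1-e^{-\alpha}}=\Theta\Big(n^2+\frac{n^3}\lambda\Big).$$
*If $\alpha\to\alpha_*\in[0,\infty]$, then $T/t_n$ converges in distribution to $Z_{\alpha_*}$. In particular, in distribution,*
$$\frac{4p\lambda T}{n^3}\to\max_kY_k\quad\text{if }\lambda=o(n),\qquad\frac T{n^2}\to\sum_kY_k\quad\text{if }\lambda/n\to\infty .$$

*Proof.* Fix $s\ge0$ and $\varepsilon\in(0,1)$. Since $\phi_s$ is 1-Lipschitz, (9) allows us to replace $T$ by $T-\tau$. Theorem 1, applied at time $\tau$, gives
$$E[\phi_s(T/t_n)]=E[U_s(x_\tau)]/n^2+O(\varepsilon)+o(1),$$
where the constant in $O(\varepsilon)$ does not depend on $\varepsilon$. By Lemmas 7 and 10 and by (10),
$$E[U_s(x_\tau)]/n^2=E[\phi_s(H(x_0)/n^2)]+o(1)=E[\phi_s(Z_\alpha)]+o(1).$$
As $\varepsilon$ is arbitrary, $E[\phi_s(T/t_n)]=E[\phi_s(Z_\alpha)]+o(1)$.

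The case $s=0$ is the formula for $E[T]$. Its order follows from $0<z(0)\le z(\alpha)\le1/4$ and $1/(1-e^{-\alpha})=\Theta(1+1/\alpha)$. The cases $s>0$ give convergence of the Laplace transforms, which implies convergence in distribution. □

## 6 A Comparison with Earlier Bounds and with GAs

For $\lambda=o(n)$, Theorem 3 gives $(C_0+o(1))\,n^3/p$ expected evaluations, where
$$C_0=\frac{z(0)}4=\frac1{2\pi^2}\int_0^\infty\Big(1-\prod_{k\ge1}\big(1-e^{-(2k-1)^2t}\big)\Big)\,dt .$$
Keeping only three factors bounds the integral from below by $1+\frac1{90}+\frac1{650}-\frac1{1190}$. The other factors add at most $\sum_{j\ge7,\ j\text{ odd}}1/(j^2(j^2+1))<0.00073$. Hence, $0.05125<C_0<0.05130$.

The following table lists the leading terms of the expected number of generations, with decimals truncated. As in [4], steps of the (1+1) EA that flip no bit are not counted, so that $p\to1/(e-1)$ in that row.

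| Algorithm | Upper bound in [4] | Worst-case start | Random start |
|---|---|---|---|
| RLS | $0.103\,n^3$ | $n^3/16$ (see also [10]) | $0.0512\,n^3$ |
| (1+1) EA | $0.177\,n^3$ | $0.107\,n^3$ | $0.088\,n^3$ |
| $\lambda=\lfloor n/\log n\rfloor$ | $O(n^2\log n)$ | $(n^2\log n)/(16p)$ | $C_0(n^2\log n)/p$ |
| $\lambda=n$ | $O(n^2\log n)$ | $n^2/(4(1-e^{-4p}))$ | $z(4p)\,n^2/(1-e^{-4p})$ |
| $\lambda/n\to\infty$, $\lambda$ polynomial | none | $n^2/4$ | $n^2/4$ |

Among the algorithms satisfying (1), exactly those with $\lambda=\Theta(n)$ achieve both $O(n^2)$ generations and $O(n^3)$ evaluations. Moreover, $\lambda t_n\ge n^3/4$ and $z(\alpha)\ge z(0)$. So none of them asymptotically beats RLS in the expected number of evaluations from a random start.

Fischer and Wegener [4, Theorem 8] proved that the crossover-based $(1+n)$ GIGA needs $\Theta(n)$ generations and $\Theta(n^2)$ evaluations in expectation. By Theorem 3, its advantage from a random start over the best algorithms satisfying (1) is a factor of $\Theta(n)$ in both measures.

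## Conclusions

For one-bit flips and standard bit mutation with rate $c/n$, and for polynomially many offspring, the expected run time on the Ising ring is now known up to a factor $1+o(1)$, both from a random start and from a worst-case start. From a random start, the run time is not concentrated, and offspring populations give an asymptotically perfect speed-up as long as $\lambda=o(n)$. No polynomial $\lambda$ brings the expected number of generations below $(1/4-o(1))n^2$ once $\lambda/n\to\infty$. Our proofs do not cover heavy-tailed mutation, which violates (1), or larger parent populations. We also do not address the problem, posed in [4], of analyzing generic GAs with niching.
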